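\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}
\newtheorem{assu}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}{Example}

\newcommand{\real}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\SEQ}{\mathcal S}
\newcommand{\DIS}{\mathcal D}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Resonance, integrators and the number of critical regions\\
in predictive control with bounded inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An output-sensitive algorithm for the multi-parametric linear complementarity
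problem (pLCP) is efficient only when its output is small. This paper bounds
the output for the pLCPs of model predictive control, for a fixed plant with
quadratic cost and bounded inputs, as the horizon grows. With one input, and
under the usual stabilizability and detectability assumptions, we show that
exponential growth requires a resonance: two distinct numbers among the nonzero
poles and their reciprocals must have a root of unity as their ratio. The main
result is a polynomial bound for nonresonant plants without undamped
oscillations. It holds whenever the poles are real or algebraic, and for every
continuous-time plant without undamped oscillations at almost every sampling
period. Integrator chains of any length, repeated poles, unstable poles, delays
and terminal constraints are allowed. Both results extend to several inputs
under a coupling condition. Examples show that stabilizability, coupling and
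nonresonance are all needed.
\end{abstract}

\section{Introduction}
Given a square matrix $M$, a matrix $Q$ and a vector $q$, the multi-parametric
linear complementarity problem (pLCP) asks for a solution of
\begin{equation}\label{eq:plcp}
 w-Mz=q+Q\theta,\quad w\ge0,\quad z\ge0,\quad w^Tz=0
\end{equation}
for all feasible $\theta\in\real^d$ at once. If $M$ is sufficient, a solution
can be chosen that is affine on each cell of a polyhedral decomposition. The
cells are called critical regions. Columbano, Fukuda and Jones~\cite{CFJ}
compute them with polynomial work per region of a lexicographically perturbed
problem; see~\cite{AA} for later algorithms. Efficiency thus becomes a counting
question. For general data the answer is negative, since one parameter can
already produce exponentially many regions~\cite{Murty,GJM}.

In the principal application, explicit model predictive control
(MPC)~\cite{BMDP,SDG}, the data are far from general. They are generated by one
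plant and one stage cost, and only the horizon $N$ grows. With $m$ bounded
inputs the standard estimate for the number of regions is $3^{mN}$. We ask for
which plants the number is in fact polynomial in $N$. An answer should apply to
the individual plant, because control models have exact structure. Above all
they have poles exactly at $1$, which come from positions, storage levels,
integral action and rate limits. The plant in the example of~\cite{CFJ} is a
double integrator.

With the Riccati terminal cost, the solution is known to stop changing with $N$
on suitable compact sets of initial states~\cite{CM,GBTM}. The horizon at which
this happens depends on the set, and so no growth rate follows.
M\"onnigmann~\cite{Mon} relates the optimal active sets of successive horizons,
and Ferlez and Shoukry~\cite{FS} give a method for overestimating the number of
regions of a given instance. Michini and Wang~\cite{MW} prove polynomial bounds
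for linear costs over polytopes with few edge directions. Their hyperplane
arrangement does not carry over to quadratic costs, where the walls depend on the
active set. We know of no published subexponential bound over the whole state
space for chains of integrators.

This paper gives a criterion in terms of the poles. Call a plant
\emph{resonant} if two distinct numbers among its nonzero poles and their
reciprocals have a root of unity as their ratio. For one input, under the
standard assumptions of linear-quadratic control, we prove that every
nonresonant plant has $2^{o(N)}$ critical regions (Theorem~\ref{thm:subexp}).
Suppose in addition that no pole other than $1$ lies on the unit circle. Then
the number is $N^{O(1)}$ if the poles are real, or if they are algebraic, which
includes all rational data. The same holds at almost every sampling period of
any continuous-time plant without nonzero imaginary poles
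(Theorem~\ref{thm:main} and Proposition~\ref{prop:spectra}). The exponent may
depend on the plant, the cost and the bounds. We count all feasible bases,
degenerate ones included. The algorithm of~\cite{CFJ} therefore runs in time
polynomial in $N$ on these problems.

Integrators are the main difficulty. In Fuller's continuous-time problem the
optimal input of a double integrator switches infinitely often, at geometrically
shrinking intervals~\cite{Fuller,ZB}. In discrete time one must accordingly
allow for about $\log N$ switches, and listing their positions gives only
$N^{O(\log N)}$. We show that the state of the constraints is close to changing
at only $O(\log N)$ times, and that a bounded number of real quantities, rounded
to $O(\log N)$ bits, determines it at all the other times governed by the
integrators. The remaining modes are handled by the theory of zeros of linear
recurrences. The splitting of the Hamiltonian system and the dissipation identity
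that we use are standard in turnpike theory~\cite{DGSW,TZ}, and the weighted
scaling in Section~\ref{sec:marginal} is that of the Fuller problem.

Section~\ref{sec:words} reduces the count of critical regions to a count of
words. Section~\ref{sec:spectra} introduces the spectral conditions.
Section~\ref{sec:subexp} proves the subexponential bound and
Section~\ref{sec:poly} the polynomial one. Section~\ref{sec:complexity} draws the
algorithmic consequences, and Section~\ref{sec:examples} contains examples.
Classical results that we quote are stated in the appendix.

\section{Predictive control, critical regions and their words}\label{sec:words}

Fix matrices $F\in\real^{d\times d}$ and $G\in\real^{d\times m}$, a box
$U=\prod_{i=1}^m[\alpha_i,\beta_i]$ with $\alpha_i<0<\beta_i$, and a quadratic
form
\[
 \Lambda(x,u)=x^TWx+2x^TZu+u^TRu
\]
with $W$ and $R$ symmetric. We write $v^{(i)}$ for the $i$-th component of a
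vector and $\norm{\cdot}$ for the maximum norm. The letters $C$ and $c$ denote
positive constants that may change from line to line. They, and the constants in
$O(\cdot)$, depend only on $F,G,U,\Lambda$ unless indicated otherwise.

The control problem with horizon $N\ge2$ and parameter $\theta\in\real^d$ is
\begin{equation}\label{eq:mpc}
 \begin{array}{rl}
 \min & \frac12\sum_{k=0}^{N-1}\Lambda(x_k,u_k)+V_f(x_N)\\[1ex]
 \text{s.t.} & x_{k+1}=Fx_k+Gu_k,\quad u_k\in U,\quad x_0=\theta,\quad x_N\in X_f .
 \end{array}
\end{equation}
Here $V_f$ is any convex polynomial of degree at most two, and $X_f$ is any
polyhedron given by $n_f\ge0$ inequalities.

\begin{assu}[Regularity]\label{assu:reg}
There is a $\varrho>0$ with $\Lambda(x,u)\ge\varrho\norm{u}^2$ for all $x,u$. The
pair $(F,G)$ is stabilizable and the pair $(W,F)$ is detectable.
\end{assu}

Eliminating the states turns~\eqref{eq:mpc} into a strictly convex quadratic
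program with $n=2mN+n_f$ inequalities. Its optimality conditions form a
pLCP~\eqref{eq:plcp} with positive semidefinite $M$, in which $w$ contains the
slacks and $z$ the multipliers. A complementary basis corresponds to a set of
inequalities with linearly independent normals. Its \emph{critical region} is the
set of $\theta$ for which the optimality conditions can be met with these
inequalities tight and all other multipliers zero. The basis is \emph{feasible}
if this region is nonempty.

For $\sigma\in\real^m$ let $\sat(\sigma)$ be the minimizer of
$\frac12u^TRu-\sigma^Tu$ over $U$. Thus $u=\sat(\sigma)$ if and only if $u\in U$
and $\mu:=\sigma-Ru$ lies in the normal cone of $U$ at $u$. Consider the linear
equations
\begin{equation}\label{eq:lin}
 x_{k+1}=Fx_k+Gu_k,\quad
 \lambda_k=Wx_k+Zu_k+F^T\lambda_{k+1},\quad
 \sigma_k=-Z^Tx_k-G^T\lambda_{k+1},
\end{equation}
and put $y_k=(x_k,\lambda_k)\in\real^{2d}$.

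\begin{defi}
An \emph{extremal} is a solution of~\eqref{eq:lin} for $0\le k<N$ with
$u_k=\sat(\sigma_k)$. No boundary conditions are imposed. A \emph{letter}
$\omega\in\{-,0,+\}^m$ \emph{fits} $\sigma$ if, with $u=\sat(\sigma)$ and
$\mu=\sigma-Ru$, we have for all $i$
\[
 \omega^{(i)}=-\ \Rightarrow\ u^{(i)}=\alpha_i,\qquad
 \omega^{(i)}=0\ \Rightarrow\ \mu^{(i)}=0,\qquad
 \omega^{(i)}=+\ \Rightarrow\ u^{(i)}=\beta_i .
\]
A \emph{word} of an extremal is a sequence $\omega_0,\dots,\omega_{N-1}$ such
that $\omega_k$ fits $\sigma_k$. The number of sequences that are words of some
extremal is denoted by $\pi(N)$.
\end{defi}

\begin{prop}\label{prop:bases}
The pLCP of~\eqref{eq:mpc} has at most $2^{n_f}\pi(N)$ feasible complementary
bases.
\end{prop}
\begin{proof}
Take a feasible basis and a point of its critical region. Let $\lambda_N$ be
$\nabla V_f(x_N)$ plus the combination of the terminal normals given by their
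multipliers, and define $\lambda_k$ by~\eqref{eq:lin}. Stationarity in $u_k$ says
that $\sigma_k-Ru_k$ is the multiplier of the upper bounds minus that of the
lower bounds. We therefore have an extremal. The basis contains at most one bound
of each input. Recording which one gives a word of the extremal. This word and a
subset of the terminal inequalities determine the basis.
\end{proof}

With $u$ and $\mu$ as above, define the \emph{dissipation}
$\DIS(\sigma):=\varrho\norm{u}^2+\mu^Tu$.

\begin{lem}\label{lem:sat}
There are constants $0<\kappa\le1\le K_0$ with the following properties.
\begin{enumerate}
\item If $\norm{\sigma}\le2\kappa$, only the zero letter fits $\sigma$.
\item If $|\sigma^{(i)}|\ge K_0$, every letter that fits $\sigma$ has
$\omega^{(i)}=\sign\sigma^{(i)}$.
\item $\DIS(\sigma)\ge0$, and $\DIS(\sigma)\ge c\norm{\sigma}$ if
$\norm{\sigma}\ge\kappa$.
\end{enumerate}
\end{lem}
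\begin{proof}
For small $\sigma$ the point $R^{-1}\sigma$ is interior to $U$, which gives the
first claim. The second holds for any $K_0>\max_{u\in U}\norm{Ru}$, since
$\mu^{(i)}$ then has the sign of $\sigma^{(i)}$. For the third,
$\mu^Tu\ge c\norm{\mu}$ because $0$ is interior to $U$. Either
$\norm{\mu}\ge\norm{\sigma}/2$, or $\norm{Ru}\ge\norm{\sigma}/2$ and then
$\norm{u}^2\ge c\kappa\norm{\sigma}$.
\end{proof}

\begin{fact}\label{fact:energy}
Let $E(y):=\lambda^Tx$. Every solution of~\eqref{eq:lin}, with arbitrary inputs,
satisfies
\[
 E(y_k)-E(y_{k+1})=\Lambda(x_k,u_k)+(\sigma_k-Ru_k)^Tu_k .
\]
\end{fact}
To see this, multiply the second equation of~\eqref{eq:lin} by $x_k^T$ and
substitute the other two.

\section{Free responses and nonresonant spectra}\label{sec:spectra}

\subsection{Free responses}
The first two equations of~\eqref{eq:lin} can be written as
\[
 \begin{bmatrix}I&0\\0&F^T\end{bmatrix}y_{k+1}
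 =\begin{bmatrix}F&0\\-W&I\end{bmatrix}y_k+\begin{bmatrix}G\\-Z\end{bmatrix}u_k .
\]
The associated matrix pencil has determinant $\det(\nu I-F)\det(\nu F^T-I)$,
which is not the zero polynomial. Its Weierstrass form~\cite[Ch.~XII]{Gant} gives
a splitting $\real^{2d}=Y^-\oplus Y^c\oplus Y^+$ in which the equations become
\begin{equation}\label{eq:split}
 y^-_{k+1}=H_-y^-_k+B_-u_k,\qquad
 y^c_{k+1}=H_cy^c_k+B_cu_k,\qquad
 y^+_k=H_+y^+_{k+1}+B_+u_k .
\end{equation}
The maps $H_\pm$ have spectral radius less than one, and the eigenvalues of $H_c$
are those of the pencil on the unit circle.

\begin{defi}
A \emph{free solution} is a solution of~\eqref{eq:lin} for all $k\in\ZZ$ with
$u_k=0$. Its sequence $(\sigma_k)$ is called its \emph{response}.
\end{defi}

Free solutions take their values in the part of the space where the maps
in~\eqref{eq:split} are invertible. They form a shift-invariant vector space of
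dimension at most $2d$.

\begin{assu}[Coupling]\label{assu:coup}
If one component of the response of a free solution vanishes identically, then
all its components do.
\end{assu}

\begin{rem}
For $m=1$ this assumption is void. For $m>1$ it holds for almost every $G$ if $W$
is positive definite, $F$ has one Jordan block per eigenvalue, and no two
eigenvalues off the unit circle are reciprocal. Indeed, up to scaling there are
then finitely many complex free solutions of the form $\nu^k(x,\lambda)$, each has
$\lambda\ne0$, and it suffices that no vector $Z^Tx+\nu G^T\lambda$ has a zero
entry.
\end{rem}

Assumptions~\ref{assu:reg} and~\ref{assu:coup} are in force from here to the end
of Section~\ref{sec:complexity}.

Let $\Sigma$ be the set of the nonzero eigenvalues of $F$ and their reciprocals.
Let $\SEQ$ be the space of complex sequences $\sum_{\nu\in\Sigma}P_\nu(k)\nu^k$,
$k\in\ZZ$, with polynomials $P_\nu$ of degree less than $2d$. It has dimension
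$n_0=2d|\Sigma|$, and its members are determined by any $n_0$ consecutive terms.
For a scalar or vector sequence $f$ put
\[
 |f|_k:=\max_{0\le j<n_0}\norm{f_{k+j}},
\]
which we read as $0$ if $\Sigma$ is empty. The components of a response $f$ lie
in $\SEQ$. Collecting the terms with $|\nu|<1$, $|\nu|=1$ and $|\nu|>1$ gives a
unique decomposition $f=f^-+f^c+f^+$, whose terms are the responses of $y^-$,
$y^c$ and $y^+$.

\begin{lem}\label{lem:free}
There is a $\rho\in(0,1)$ such that every free solution $y$ with response $f$
satisfies, for all $k\in\ZZ$, $t\ge0$ and $i$,
\begin{gather}
 |f^-|_{k+t}\le C\rho^t|f^-|_k,\qquad |f^+|_{k-t}\le C\rho^t|f^+|_k,\label{eq:decay}\\
 |f^-|_k+|f^+|_k+\norm{y^c_k}\le C\,|f^{(i)}|_k .\label{eq:observe}
\end{gather}
\end{lem}
\begin{proof}
The shift has spectral radius less than one on the part of $\SEQ$ with $|\nu|<1$,
and so has its inverse on the part with $|\nu|>1$. This gives~\eqref{eq:decay}.

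In~\eqref{eq:observe} we may take $k=0$. Both sides are seminorms on a
finite-dimensional space, so it is enough to show that the left side vanishes
when the right side does. In that case $f^{(i)}=0$. Assumption~\ref{assu:coup}
gives $f=0$, and hence $f^-=f^c=f^+=0$. The points of $Y^c$ that generate a zero
response form an $H_c$-invariant subspace. If it were nontrivial, there would be
a nonzero complex free solution $\nu^k(x,\lambda)$ with $|\nu|=1$ and zero
response. Then $Fx=\nu x$ and $\lambda=Wx+\nu F^T\lambda$. Multiplying the latter
by $x^*$ gives $x^*Wx=0$, so $Wx=0$, and $x=0$ by detectability. Now
$F^T\lambda=\bar\nu\lambda$ and $G^T\lambda=0$, so $\lambda=0$ by
stabilizability, a contradiction.
\end{proof}

\subsection{Nonresonant spectra}
\begin{defi}
The matrix $F$ is \emph{nonresonant} if no ratio of two distinct elements of
$\Sigma$ is a root of unity. It is \emph{strongly nonresonant} if there are
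constants $D$ and $K\ge1$ such that
\begin{equation}\label{eq:strong}
 |f|_0\le K^\ell\max_{t\in T}|f_t|
\end{equation}
for all $f\in\SEQ$, all $\ell\ge1$ and all $T\subseteq\{0,\dots,\ell\}$ with
$|T|\ge D$.
\end{defi}

A resonance produces a nonzero member of $\SEQ$ that vanishes on an arithmetic
progression, so the second property implies the first. The next proposition shows
that little is lost in the other direction.

\begin{prop}\label{prop:spectra}
The matrix $F$ is strongly nonresonant in each of the following cases.
\begin{enumerate}
\item $F$ is nonresonant and its eigenvalues are real. This includes every $F$
with nonnegative eigenvalues.
\item $F$ is nonresonant and its eigenvalues are algebraic.
\item $F=\exp(hA)$, where $A$ is any real matrix and $h>0$ lies outside a null set
that depends only on $A$.
\end{enumerate}
\end{prop}
\begin{proof}
We may assume $\Sigma\ne\emptyset$. Let $\boldsymbol\nu\in\mathbb C^{n_0}$ list each
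element of $\Sigma$ exactly $2d$ times. For $T\subseteq\{0,\dots,\ell\}$ let $V_T$
be the matrix that maps $(f_0,\dots,f_{n_0-1})$ to $(f_t)_{t\in T}$ for
$f\in\SEQ$. Its entries are at most $C^\ell$ in modulus. If $|T|=n_0$, then
$\det V_T$ is the value $s_T(\boldsymbol\nu)$ of a Schur polynomial
(Fact~\ref{fact:schur}). By Cramer's rule it suffices to find, in every set of $D$
times, a subset $T$ of size $n_0$ with $|s_T(\boldsymbol\nu)|\ge C^{-\ell}$.

\emph{Case 1.} If $\Sigma$ is positive, then
$s_T(\boldsymbol\nu)\ge\min(1,\min\Sigma)^{n_0\ell}$ and we can take $D=n_0$. In
general, nonresonance means that the squares of the elements of $\Sigma$ are
distinct. Each of the subsequences $(f_{2j})$ and $(f_{2j+1})$ then determines $f$
linearly and belongs to the space defined by these squares. Among $2n_0$ times,
$n_0$ have the same parity, and the positive case applies.

\emph{Case 2.} By Theorem~\ref{thm:schmidt} there is a $D$ such that a nonzero
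member of $\SEQ$ has fewer than $D$ zeros. The matrix belonging to any $D$ times
therefore has rank $n_0$, and some minor $s_T(\boldsymbol\nu)$ is nonzero.
Fact~\ref{fact:liouville} gives the required lower bound.

\emph{Case 3.} Fix $b\ge1$ and consider $h\in(0,b]$. Here constants depend on $A$
and $b$. Let $\mathcal A$ consist of the eigenvalues of $A$ and their negatives.
Except for countably many $h$, the numbers $e^{h\tau}$, $\tau\in\mathcal A$, are
distinct and form $\Sigma$. For $|T|=n_0=2d|\mathcal A|$ and $\ell=\max T$ let
$P_T(h)$ be the determinant with entries $t^je^{h\tau t}$. Its rows are indexed by
$t\in T$ and its columns by $\tau\in\mathcal A$, $0\le j<2d$. With
$T_0=\{0,\dots,n_0-1\}$ we have
\[
 P_T(h)=s_T(\boldsymbol\nu(h))\,P_{T_0}(h),
\]
and $P_{T_0}$ is a fixed analytic function that is not identically zero. For small
$c$, every monomial of $s_T$ has real part at least $1/2$ at $h=c/\ell$. Hence
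$\max_{[0,b]}|P_T|\ge c\,\ell^{-C}$.

The function $P_T$ is a linear combination of at most $n_0!$ exponentials in $h$,
with exponents $O(\ell)$. By Theorem~\ref{thm:nazarov} there is a $K_1$,
independent of $T$, such that $|P_T(h)|\le K_1^{-\ell}$ only on a subset of $[0,b]$
of measure at most $2^{-\ell}$. There are at most $(\ell+1)^{n_0}$ sets $T$ with
maximum $\ell$. By the Borel--Cantelli lemma, almost every $h$ satisfies
$|P_T(h)|>K_1^{-\ell}$ for all but finitely many $T$. Moreover, almost every $h$ is
a zero of no $P_T$. For such $h$ the required bound holds with $D=n_0$ and a
constant depending on $h$.
\end{proof}

\section{A subexponential bound for all nonresonant plants}\label{sec:subexp}

We first remove from an extremal the modes that may be exponentially large. Let
$\mathcal I=\{2d,\dots,N-2d-1\}$. There are $O(1)$ choices for the letters at times
outside $\mathcal I$, and we ignore them from now on.

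Given an extremal, let $\xi$ be the component of $y_0^-$ in the subspace on which
$H_-$ is invertible, taken along the subspace on which it is nilpotent. Obtain
$\eta$ from $y_N^+$ and $H_+$ in the same way. Then $H_-^k\xi$ and $H_+^{N-k}\eta$
are free solutions. Denote their responses by $f^-$ and $f^+$, and put
\[
 \tilde y_k:=y_k-H_-^k\xi-H_+^{N-k}\eta,\qquad \phi_k:=f^-_k+f^+_k .
\]
The sequence $\tilde y$ solves~\eqref{eq:lin} with the same inputs and with
$\sigma_k-\phi_k$ in place of $\sigma_k$. Let $\Gamma:Y^c\to\real^m$ send $v$ to the
response at time $0$ of the free solution $H_c^kv$, and set $g_k:=\Gamma y^c_k$.
Since the inputs are bounded, \eqref{eq:split} yields
\begin{equation}\label{eq:reduced}
 \tilde y_k=y_k^c+O(1)\quad(2d\le k\le N-2d),\qquad
 \sigma_k=\phi_k+g_k+O(1)\quad(k\in\mathcal I).
\end{equation}

\begin{lem}\label{lem:diss}
Let $[a,b]\subseteq\mathcal I$ be an interval of integers with $|f^-|_a\le K'$ and
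$|f^+|_b\le K'$. Then $\sum_{k=a}^b\norm{\phi_k}\le CK'$, and there are numbers
$E_a,\dots,E_{b+1}$ with
\[
 |E_k-E(\tilde y_k)|\le CK',\qquad E_k-E_{k+1}\ge\DIS(\sigma_k).
\]
\end{lem}
\begin{proof}
The first claim follows from~\eqref{eq:decay}. For the second, set
$E_k=E(\tilde y_k)+\sum_{j=k}^b\phi_j^Tu_j$ and apply Fact~\ref{fact:energy} to
$\tilde y$.
\end{proof}

\begin{thm}\label{thm:subexp}
Under Assumptions~\ref{assu:reg} and~\ref{assu:coup}, if $F$ is nonresonant, then
$\pi(N)=2^{o(N)}$.
\end{thm}
\begin{proof}
By Theorem~\ref{thm:schmidt}, nonzero members of $\SEQ$ have fewer than $D$ zeros
for some $D$. Fix $\ell\ge D$. For $k\in\mathcal I$ let $f^{[k]}$ be the response
$t\mapsto\phi_t+\Gamma H_c^{t-k}y_k^c$. By~\eqref{eq:split} and~\eqref{eq:reduced},
\[
 \sigma_t=f^{[k]}_t+O_\ell(1)\qquad\text{for }t\in\mathcal I\cap[k,k+\ell).
\]
By Lemma~\ref{lem:sat} there is thus a threshold $\Theta_\ell$ such that a component
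of $f^{[k]}_t$ of modulus above $\Theta_\ell$ determines, by its sign, the same
component of $\omega_t$.

For any $D$ times and any $i$, the maximum of $|f^{(i)}_t|$ over these times is a
norm on the space of responses, by Assumption~\ref{assu:coup}. Hence there is a
$K_\ell$ such that, if $|f^{[k]}|_k>K_\ell$, each component of $f^{[k]}$ has modulus
at most $\Theta_\ell$ at fewer than $D$ times in $[k,k+\ell)$. Call $k$ \emph{high}
if $|f^{[k]}|_k>K_\ell$. The comparisons of the $m\ell$ components with
$\pm\Theta_\ell$ have $O(\ell^{2d})$ possible outcomes (Fact~\ref{fact:arr}). A block
of at most $\ell$ letters that starts at a high time therefore belongs to a fixed
set of at most $C\ell^{2d}$ blocks, where $C$ includes a factor $3^{mD}$ and does not
depend on $\ell$.

Let $a$ and $b$ be the first and last times in $\mathcal I$ that are not high, if
there are any. By~\eqref{eq:observe}, the quantities $|f^-|_a$, $|f^+|_b$,
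$\norm{y_a^c}$ and $\norm{y^c_b}$ are $O_\ell(1)$. Lemma~\ref{lem:diss}
and~\eqref{eq:reduced} give $\sum_{k=a}^b\DIS(\sigma_k)=O_\ell(1)$. By
Lemma~\ref{lem:sat}, only $O_\ell(1)$ letters in $[a,b]$ are nonzero. Cutting the
rest of $\mathcal I$ into blocks, we find
\[
 \pi(N)\le N^{O_\ell(1)}\,(C\ell^{2d})^{N/\ell+2}.
\]
Thus $\limsup_N N^{-1}\log\pi(N)\le\ell^{-1}\log(C\ell^{2d})$, and we let $\ell$ tend
to infinity.
\end{proof}

\section{A polynomial bound for plants with integrators}\label{sec:poly}

\begin{thm}\label{thm:main}
Let Assumptions~\ref{assu:reg} and~\ref{assu:coup} hold. Suppose that $F$ is
strongly nonresonant and has no eigenvalue on the unit circle except possibly $1$,
of any multiplicity. Then there is a constant $C$ such that $\pi(N)\le N^C$ for all
$N\ge2$. In particular, for every terminal cost and terminal set, the pLCP
of~\eqref{eq:mpc} has at most $2^{n_f}N^C$ feasible complementary bases.
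\end{thm}

The proof occupies this section, and the hypotheses of the theorem are assumed
throughout it. Let $r\ge0$ be the algebraic multiplicity of the eigenvalue $1$ of
$F$, and put $p=2r$. Then $\dim Y^c=p$ and $(H_c-I)^p=0$, so that
$\norm{H_c^t}=O(t^{p-1})$ for $t\ge1$.

\begin{defi}
For an extremal, let $a$ be the first time in $\mathcal I$ with $|f^-|_a\le1$, and
let $b$ be the last time in $\mathcal I$ with $|f^+|_b\le1$. If there is no such
time, put $a=\max\mathcal I+1$, respectively $b=\min\mathcal I-1$. The possibly
empty interval $J=[a,b]$ is the \emph{quiet interval} of the extremal.
\end{defi}

\subsection{Times outside the quiet interval}
Consider the response $f_k:=\phi_k+\Gamma H_c^ky_0^c$. By~\eqref{eq:split}
and~\eqref{eq:reduced} we have $\sigma_k=f_k+O(N^p)$ on $\mathcal I$. Hence there is
a threshold $\Theta=CN^p$ such that $|f_k^{(i)}|>\Theta$ implies
$\omega_k^{(i)}=\sign f_k^{(i)}$. We call $k\in\mathcal I$ \emph{open for $i$} if
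$|f_k^{(i)}|\le\Theta$, and \emph{open} if it is open for some $i$.

\begin{lem}\label{lem:outside}
There are $O(\log N)$ open times outside $J$.
\end{lem}
\begin{proof}
Let $k\in\mathcal I$ with $t:=a-k\ge1$. Since $|f^-|_{a-1}>1$,
Lemma~\ref{lem:free} gives $|f^{(i)}|_k\ge c\rho^{-t}$ for every $i$. If
$[k,k+\ell]$ contains $D$ times that are open for $i$, then~\eqref{eq:strong},
shifted by $k$, gives
\[
 c\rho^{-t}\le K^\ell\Theta .
\]
Choose $\gamma\in(0,1)$ with $K^\gamma\le\rho^{-1/2}$. For $\ell=\lfloor\gamma t\rfloor$
the inequality fails once $t\ge C\log N$. For such $t$ the interval
$[k,k+\gamma t]$ contains fewer than $mD$ open times. Moving past this interval
multiplies $t$ by at most $1-\gamma$. So $O(\log N)$ such intervals cover all times
before $a$ except the last $O(\log N)$.

For $t:=k-b\ge1$ the same estimate follows from $|f^+|_{b+1}>1$. Here each interval
multiplies $t$ by at least $1+\gamma$, and the count is the same.
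\end{proof}

\begin{lem}\label{lem:moderate}
There is a constant $C_0$ such that every extremal either has fewer than $mp$ open
times in $J$, or satisfies $\norm{y_k^c}\le C_0N^{3p}$ for $0\le k\le N$.
\end{lem}
\begin{proof}
For $p=0$ the second alternative is trivial. Otherwise suppose that $p$ times in
$J$ are open for the same $i$. The $i$-th component of $\Gamma H_c^ky_0^c$ is a
polynomial in $k$ of degree less than $p$. It is $O(N^p)$ at these times, because
$\phi_k=O(1)$ on $J$. By Lagrange interpolation it is $O(N^{2p})$ for $0\le k<n_0$.
Now~\eqref{eq:observe} gives $y_0^c=O(N^{2p})$, and~\eqref{eq:split} gives the claim.
\end{proof}

An extremal that satisfies the second alternative is called \emph{moderate}. It
remains to count the words of moderate extremals on their quiet intervals.

\subsection{Marginal times in the quiet interval}\label{sec:marginal}
Suppose that $p>0$. By~\eqref{eq:observe}, each row $\Gamma_i$ of $\Gamma$ is
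injective on $\ker(H_c-I)$. This kernel is therefore one-dimensional, and $Y^c$ has
a basis $v_0,\dots,v_{p-1}$ with
\[
 (H_c-I)v_0=0,\qquad (H_c-I)v_j=v_{j-1}\quad(j\ge1),\qquad
 \Gamma_iv_0\ne0\quad\text{for all }i .
\]
Write $y_k^c=\sum_j\zeta_j(k)v_j$ and define the \emph{scale} at time $k$ by
\[
 L_k:=\max\Bigl\{1,\ \max_{0\le j<p}|\zeta_j(k)|^{1/(p-j)}\Bigr\}.
\]
For $p=0$ put $L_k=1$. The obvious bound on $E(\tilde y_k)$ is $O(L_k^{2p})$. The
argument depends on the following improvement.

\begin{lem}\label{lem:weight}
For $2d\le k\le N-2d$ we have $|E(\tilde y_k)|\le CL_k^{p+1}$.
\end{lem}
\begin{proof}
By~\eqref{eq:reduced} and $y_k^c=O(L_k^p)$, it is enough to bound $E(y^c_k)$, and we
may assume $p>0$. Write $v_j=(x^j,\lambda^j)$. We claim that
\begin{equation}\label{eq:orth}
 (\lambda^l)^Tx^j=0\qquad\text{whenever } l+j\le p-2 .
\end{equation}
The matrix $F^T$ is invertible on $\ker(F^T-I)^r$. For $\lambda$ in this kernel,
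$(0,(F^T)^{-k}\lambda)$ is a free solution that is polynomial in $k$, and so it lies
in $Y^c$. These vectors $(0,\lambda)$ form an $r$-dimensional $H_c$-invariant
subspace. As $H_c$ is a single Jordan block, the subspace is spanned by
$v_0,\dots,v_{r-1}$. Hence
\[
 x^l=0\quad\text{and}\quad(F^T-I)^{l+1}\lambda^l=0\qquad\text{for }l<r .
\]
Also $x^j=(F-I)^{p-1-j}x^{p-1}$, since $H_c$ acts as $F$ on the $x$-component. Let
$l+j\le p-2$. If $l<r$, then $p-1-j\ge l+1$ and the product in~\eqref{eq:orth}
vanishes. If $l\ge r$, then $j<r$ and $x^j=0$. This proves~\eqref{eq:orth}.

Every nonzero term of $E(y_k^c)=\sum_{l,j}\zeta_l\zeta_j(\lambda^l)^Tx^j$ thus has
$l+j\ge p-1$, and is at most $CL_k^{2p-l-j}\le CL_k^{p+1}$ in modulus.
\end{proof}

The next lemma is a discrete form of Rolle's theorem. It allows the small values of
$\sigma$ to be clustered.

\begin{lem}\label{lem:rolle}
Let $p>0$. There is a constant $C_1$ with the following property. Let $k\in J$, let
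$1\le\delta\le\ell$ be integers, and fix $i$. If $J\cap[k,k+\ell]$ contains $p$
times $t$, at mutual distances at least $\delta$, with
$|\sigma_t^{(i)}|\le(K_0+1)\delta^p$, then $L_k\le C_1\ell$.
\end{lem}
\begin{proof}
Continue $y^c$ beyond time $N$ with zero inputs. Put $\psi_t=g_t^{(i)}$ and let
$\Delta$ denote the forward difference. By~\eqref{eq:split},
\begin{equation}\label{eq:diff}
 \Delta^j\psi_t=\Gamma_i(H_c-I)^jy_t^c+O(1)
 =\sum_{l=j}^{p-1}\zeta_l(t)\,\Gamma_iv_{l-j}+O(1),\qquad 0\le j\le p .
\end{equation}
Let $t_0<\dots<t_{p-1}$ be the given times. On $J$ we have
$\psi_t=\sigma^{(i)}_t+O(1)$, so $\psi=O(\delta^p)$ at these times. For $j<p$ the
divided difference $\psi[t_0,\dots,t_j]$ is therefore $O(\delta^{p-j})$.

The number $j!\,\psi[t_0,\dots,t_j]$ is a convex combination of the values
$\Delta^j\psi_t$, $t_0\le t\le t_j-j$. This classical fact (see~\cite{dB}) is clear
for consecutive nodes. In general it follows by induction on $t_j-t_0$: if the
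integer $\tau\in(t_0,t_j)$ is not a node, then
\[
 \psi[t_0,\dots,t_j]=\frac{\tau-t_0}{t_j-t_0}\,\psi[t_0,\dots,t_{j-1},\tau]
 +\frac{t_j-\tau}{t_j-t_0}\,\psi[\tau,t_1,\dots,t_j].
\]
Let $M_j$ be the maximum of $|\Delta^j\psi_t|$ over $k\le t\le k+\ell$. On this
interval $\Delta^j\psi$ varies by at most $\ell M_{j+1}$, and some convex combination
of its values is $O(\ell^{p-j})$. Hence $M_j\le C\ell^{p-j}+\ell M_{j+1}$ for $j<p$.
Since $M_p=O(1)$ by~\eqref{eq:diff}, we get $M_j=O(\ell^{p-j})$ for all $j$. The
system~\eqref{eq:diff} is triangular with diagonal entries $\Gamma_iv_0\ne0$. Downward
induction on $j$ gives $\zeta_j(k)=O(\ell^{p-j})$, which is the claim.
\end{proof}

\begin{defi}
A time $k\in J$ is \emph{marginal} if $\norm{\sigma_k}\ge\kappa$ and
$|\sigma_k^{(i)}|\le K_0+1$ for some $i$.
\end{defi}

\begin{rem}\label{rem:stable}
If $k\in J$ is not marginal, then by Lemma~\ref{lem:sat} there is a letter that is
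the only one to fit any $\sigma$ with $\norm{\sigma-\sigma_k}\le\kappa$.
\end{rem}

\begin{prop}\label{prop:marginal}
A moderate extremal has $O(\log N)$ marginal times.
\end{prop}
\begin{proof}
Apply Lemma~\ref{lem:diss} to $J$ with $K'=1$. The numbers $E_k$ are nonincreasing.
By Lemma~\ref{lem:weight} and moderateness,
\begin{equation}\label{eq:Ebound}
 1+|E_k|\le CL_k^{p+1}\le N^{O(1)}\qquad(a\le k\le b+1).
\end{equation}
Partition $J$ from left to right into windows. Let $k$ be the first time not yet
covered. If $p=0$ or $L_k\le2pC_1$, the next window is $\{k\}$ and is called short.
Otherwise let $\ell\ge2p$ be the largest integer with $C_1\ell<L_k$. The next window
is then $J\cap[k,k+\ell)$ and is called long. By Lemma~\ref{lem:rolle} with
$\delta=1$, a long window contains fewer than $mp$ marginal times. It is therefore
enough to count the windows that contain a marginal time.

Let $[k,k')$ be such a window, other than the last window of $J$. We claim that
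\begin{equation}\label{eq:drop}
 E_k-E_{k'}\ge c\,(1+|E_k|).
\end{equation}
For a short window, $\DIS(\sigma_k)\ge c\kappa$ while $E_k=O(1)$
by~\eqref{eq:Ebound}. For a long window, put $\delta=\lfloor\ell/(2p)\rfloor\ge1$. By
Lemma~\ref{lem:rolle}, the times of the window with
$|\sigma_t^{(1)}|\le(K_0+1)\delta^p$ do not include $p$ times at mutual distances at
least $\delta$. So there are at most $(p-1)\delta\le\ell/2$ of them. At each other
time $\DIS(\sigma_t)\ge c\delta^p$ by Lemma~\ref{lem:sat}. Thus
\[
 E_k-E_{k'}\ge c\ell^{p+1}\ge cL_k^{p+1},
\]
and~\eqref{eq:drop} follows from~\eqref{eq:Ebound}.

Finally let $\Phi(s)=\int_0^s dt/(1+|t|)$. Inequality~\eqref{eq:drop} implies
$\Phi(E_k)-\Phi(E_{k'})\ge c/(1+c)$. The sequence $\Phi(E_k)$ is nonincreasing and is
$O(\log N)$ in modulus by~\eqref{eq:Ebound}. Hence there are $O(\log N)$ such windows.
\end{proof}

\subsection{Counting the words}
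The positions of the marginal times need not be listed, because they can be read
off from a nearby extremal. For $J=[a,b]\ne\emptyset$, define the \emph{signature} of
an extremal as the vector
\[
 \bigl(\tilde y_a,\ \tilde y_{b+1},\ f^-_a,\dots,f^-_{a+n_0-1},\
 f^+_b,\dots,f^+_{b+n_0-1}\bigr).
\]
Its dimension does not depend on $N$.

\begin{lem}\label{lem:lipschitz}
If two extremals have the same quiet interval $J$ and their signatures differ by at
most $\epsilon$, then their vectors $\sigma_k$ differ by at most $CN^p\epsilon$ for
all $k\in J$.
\end{lem}
\begin{proof}
Write $\partial$ for the difference between corresponding quantities of the two
extremals. Estimate~\eqref{eq:decay} applies to $\partial f^\pm$ and gives
$\sum_{k\in J}\norm{\partial\phi_k}^2\le C\epsilon^2$. Since $\mu_k=\sigma_k-Ru_k$ lies
in the normal cone of $U$ at $u_k$, we have $\partial\mu_k^T\partial u_k\ge0$.
Fact~\ref{fact:energy}, applied to $\partial\tilde y$, now gives
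\[
 E(\partial\tilde y_k)-E(\partial\tilde y_{k+1})
 \ge\varrho\norm{\partial u_k}^2-\partial\phi_k^T\partial u_k
 \ge\frac{\varrho}{2}\norm{\partial u_k}^2-C\norm{\partial\phi_k}^2 .
\]
Summing over $J$ shows that $\partial u_k=O(\epsilon)$ for $k\in J$.
Solve~\eqref{eq:split} for $\partial\tilde y$, forward from $a$ in the first two
equations and backward from $b+1$ in the third. This yields
$\partial\tilde y_k=O(N^p\epsilon)$ for $a\le k\le b+1$. The claim follows, because
$\partial\sigma_k-\partial\phi_k$ is a fixed linear function of $\partial\tilde y_k$
and $\partial\tilde y_{k+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Signatures of moderate extremals have norm $O(N^{3p})$. Cover their range by
$N^{O(1)}$ cubes of side $cN^{-p}$, with $c$ so small that the bound in
Lemma~\ref{lem:lipschitz} is at most $\kappa$. For each pair of a nonempty interval
and a cube, fix a moderate extremal with that quiet interval and with its signature
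in that cube, if one exists. Call it the representative of the pair.

We describe a word of an arbitrary extremal by the following data.
\begin{enumerate}
\item The numbers $a$ and $b$, and the signs of all $f_k^{(i)}\pm\Theta$. These are
affine functions on the space of free solutions, so there are $O(N^{2d+2})$ choices
by Fact~\ref{fact:arr}. They determine the open times and the letters at all other
times of $\mathcal I$.
\item The letters at the open times outside $J$. By Lemma~\ref{lem:outside} there are
$3^{O(\log N)}$ choices.
\item If $J$ is empty or has fewer than $mp$ open times, the letters at these times.
There are $O(1)$ choices.
\item Otherwise the extremal is moderate by Lemma~\ref{lem:moderate}. We record a cube
containing its signature, and the letters at the marginal times of the
representative. By Proposition~\ref{prop:marginal} there are
$N^{O(1)}3^{O(\log N)}$ choices. By Lemma~\ref{lem:lipschitz} and
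Remark~\ref{rem:stable}, the representative determines all other letters in $J$.
\end{enumerate}
These data determine the word on $\mathcal I$ and take $N^{O(1)}$ values. The
statement on bases follows from Proposition~\ref{prop:bases}.
\end{proof}

\section{Complexity of the explicit solution}\label{sec:complexity}

The algorithm of~\cite{CFJ} explores the bases that are feasible for a
lexicographically perturbed right hand side. Each of them is also feasible for the
unperturbed problem \cite[Section~5.3]{CFJ}, and each is explored by solving $O(n^3)$
linear programs \cite[Section~6]{CFJ}. The perturbation may enlarge the output.
Theorem~\ref{thm:main} covers this enlargement, since it also counts the bases whose
regions are not full-dimensional.

\begin{cor}
Fix rational data for~\eqref{eq:mpc} that satisfy Assumptions~\ref{assu:reg}
and~\ref{assu:coup}. Suppose that $F$ is nonresonant and has no eigenvalue on the unit
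circle other than $1$, that $\nabla V_f(0)=0$, and that the origin satisfies the
terminal inequalities strictly. Then the algorithm of~\cite{CFJ} computes the explicit
solution for all feasible $\theta\in\real^d$ in time polynomial in $N$. Moreover,
there is a data structure of size polynomial in $N$ from which the exact optimal input
$u_0(\theta)$ is obtained in $O(\log N)$ arithmetic operations.
\end{cor}
\begin{proof}
Restricting $\theta$ to a complement of $\ker Q$ provides the full column rank required
in~\cite{CFJ} and leaves the feasible bases unchanged. No inequality is tight at
$\theta=0$, so the slack variables form an initial basis. The entries of $M$, $q$ and
$Q$ have $O(N)$ bits. The first claim now follows from
Proposition~\ref{prop:spectra}, Theorem~\ref{thm:main} and the polynomial solvability
of linear programs. The critical regions are bounded by $N^{O(1)}$ hyperplanes in a
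space of fixed dimension. The search structure of Dobkin and Lipton~\cite{DL} for
their arrangement has polynomial size and logarithmic query time.
\end{proof}

\section{Examples}\label{sec:examples}

\begin{ex}
The plant of~\cite[Section~7]{CFJ} is
\[
 F=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad G=\begin{pmatrix}1\\0.5\end{pmatrix},
\]
with identity weights and $|u|\le1$. We omit the state bounds used there, so that
$\theta$ ranges over the whole plane. The plant is controllable and $\Sigma=\{1\}$.
Theorem~\ref{thm:main} applies, as it does to every controllable single-input chain of
integrators. More generally, it applies to every stabilizable single-input plant with
nonnegative poles and positive definite cost. This class is closed under taking the
increment $u_k-u_{k-1}$ as the new input, which adds a pole at $1$. A rate limit in
place of the amplitude limit is therefore covered too.
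\end{ex}

The remaining examples show that the three structural hypotheses cannot be omitted. In
each of them a steady-state input lies exactly on its bound, and the optimal
trajectories near it follow a tent map. Exponential constructions by repeated folding
go back at least to~\cite{Murty}.

\begin{lem}\label{lem:tent}
There is an $\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$,
let $\chi$ be a quadratic form with coefficients at most $\epsilon_0$ in modulus, and
put $h_j=\epsilon^j$. Consider the problem
\[
 \min\sum_{j=0}^{N-1}\Bigl(\tfrac12v_j^2-v_js_j+s_j^2+\chi(s_j,v_j,h_j)\Bigr)
 \quad\text{s.t.}\quad s_{j+1}=\epsilon(3s_j-6v_j+2h_j),\quad v_j\ge0 .
\]
For every $T\subseteq\{0,\dots,N-1\}$ there is an $s_0\in[-\frac32,\frac32]$ whose
optimal solution has $v_j=0$ with a positive multiplier for $j\in T$, and
$0<v_j<\frac32$ for $j\notin T$.
\end{lem}
\begin{proof}
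The problem is strictly convex for small $\epsilon_0$. Divide the state, the input, the
costate $\lambda_j$ and the multiplier $z_j$ by $\epsilon^j$. The optimality conditions
become
\begin{gather*}
 s_{j+1}=3s_j-6v_j+2,\qquad
 \lambda_j=2s_j-v_j+\chi_s+3\epsilon^2\lambda_{j+1},\qquad\lambda_N=0,\\
 z_j=v_j-s_j+\chi_v-6\epsilon^2\lambda_{j+1},\qquad v_j,z_j\ge0,\qquad v_jz_j=0,
\end{gather*}
with the partial derivatives of $\chi$ taken at $(s_j,v_j,1)$. We solve them backward
from $s_N=0$, imposing $v_j=0$ for $j\in T$ and $z_j=0$ otherwise. Suppose that
$|s_{j+1}|\le\frac32$ and $|\lambda_{j+1}|\le3$, and put
$\tau=(2-s_{j+1})/3\in[\frac16,\frac76]$. For $\epsilon=0$ and $\chi=0$, the two
choices give nonsingular linear systems with the solutions
\[
 (s_j,v_j,z_j,\lambda_j)=(-\tau,0,\tau,-2\tau)\qquad\text{and}\qquad(\tau,\tau,0,\tau).
\]
Both satisfy $|s_j|<\frac32$, $|\lambda_j|<3$ and $0<v_j+z_j<\frac32$. By compactness
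these inequalities persist for small $\epsilon_0$, independently of $j$ and $N$.
\end{proof}

Different sets $T$ require different bases. In each example below, no critical region
can therefore contain two of the parameters supplied by the lemma. We fix a small
$\epsilon$, write $x^+$ for the successor state, and take $X_f=\real^d$.

\begin{ex}[Without stabilizability]
Let $x=(s,h,b)$, $|u|\le1$ and $v=u+b$, with
\[
 s^+=\epsilon(3s-6v+2h),\qquad h^+=\epsilon h,\qquad b^+=b .
\]
Take the stage cost $\frac12v^2-vs+s^2+h^2+b^2$ and $V_f=0$. The cost is positive
definite and the poles are positive, but the constant disturbance $b$ cannot be
controlled. For $h_0=b_0=1$ we obtain the problem of Lemma~\ref{lem:tent}, with the
inactive bound $v\le2$ added. Hence at least $2^N$ regions are needed.
\end{ex}

\begin{ex}[Without coupling]
Let $x=(s,h,a)$, $U=[-1,1]^2$ and $v=u^{(1)}+u^{(2)}$. Keep the equations for $s$ and
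$h$ and let $a^+=a/2$. Take the stage cost
$\frac12v^2-vs+s^2+h^2+a^2+(u^{(2)}-a)^2$ and $V_f=0$. The cost is positive definite
and the poles lie in $(0,1)$. If $h_0=1$, $|s_0|\le\frac32$ and $a_0$ is large in terms
of $N$, the total cost is decreasing in each $u_k^{(2)}$ on $U^N$. So $u_k^{(2)}=1$ for
all $k$, and Lemma~\ref{lem:tent} again gives at least $2^N$ regions.
\end{ex}

\begin{ex}[With resonance]
Let $x=(s,h,e,a,b)$ and $u\in[\alpha,1]$, with $\alpha$ near $-1$ to be chosen below.
The plant is
\begin{gather*}
 s^+=\sqrt{3\epsilon}\,s-\frac{6\epsilon}{1+\sqrt{3\epsilon}}\,(u+e)
 +\frac{2\epsilon}{\sqrt{3\epsilon}+\sqrt\epsilon}\,h,\\
 h^+=\sqrt\epsilon\,h,\qquad e^+=u,\qquad a^+=\frac a2,\qquad b^+=-\frac b2 .
\end{gather*}
The stage cost is $\frac14(u+e-2s)^2+\epsilon(u-a-b)^2+\epsilon x^Tx$. The plant is
stable and has one input, and the cost is positive definite. The poles $\pm\frac12$ are
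resonant.

Let $N$ be even, $h_0=e_0=1$, and let $a_0=-b_0$ be large in terms of $N$. Then
$a_k+b_k$ vanishes at even times and forces $u_k=1$ at odd times. Put $v=u_{2j}+1$. Then
$u+e=v$ at both times $2j$ and $2j+1$, and over these two steps $(s,h)$ moves to
$(\epsilon(3s-6v+2h),\epsilon h)$. Up to terms independent of $(s,v)$, the two steps cost
\[
 \tfrac12v^2-vs+s^2+\chi(s,v,h)-4\epsilon v,
\]
where $\chi$ is a quadratic form with coefficients $O(\sqrt\epsilon)$.

Let $(s^*,v^*)=O(\epsilon)$ minimize this function for $h=0$ subject to
$\epsilon(3s-6v)-s=0$, and let $\lambda^*$ be the Lagrange multiplier. Choose
$\alpha=v^*-1$ and $V_f(x)=\lambda^*s$. Up to a constant, the terminal cost equals
$\sum_j\lambda^*(s_{2j+2}-s_{2j})$. Adding these terms to the two-step costs removes
their linear parts in $s-s^*$ and $v-v^*$. In these deviations we obtain the problem of
Lemma~\ref{lem:tent} with horizon $N/2$. Hence at least $2^{N/2}$ regions are needed.
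\end{ex}

\section{Conclusion}
For a fixed stabilizable plant with one bounded input and a regular quadratic cost,
resonance is the only possible cause of exponential growth in the number of critical
regions. Without undamped oscillations the number is polynomial for nonresonant real or
algebraic poles, and at almost every sampling period, however many integrators the
plant contains. For such rational plants, output-sensitive enumeration is a
polynomial-time method.

Two questions remain. For poles on the unit circle other than $1$ we have only the
subexponential bound, because Lemma~\ref{lem:rolle} has no direct analogue for
oscillating sequences. We also have not determined the least possible exponent, even
for the double integrator, or whether it can be bounded in terms of $d$ and $m$ alone.

\begin{thebibliography}{99}
\bibitem{AA} D.~Arnstr\"om and D.~Axehill. A high-performant multi-parametric quadratic
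programming solver. arXiv:2404.05511, 2024.
\bibitem{BMDP} A.~Bemporad, M.~Morari, V.~Dua, and E.~N.~Pistikopoulos. The explicit
linear quadratic regulator for constrained systems. \emph{Automatica}, 38:3--20, 2002.
\bibitem{CM} D.~Chmielewski and V.~Manousiouthakis. On constrained infinite-time linear
quadratic optimal control. \emph{Systems Control Lett.}, 29:121--129, 1996.
\bibitem{CFJ} S.~Columbano, K.~Fukuda, and C.~N.~Jones. An output-sensitive algorithm for
multi-parametric LCPs with sufficient matrices. arXiv:0807.2318, 2008.
\bibitem{DGSW} T.~Damm, L.~Gr\"une, M.~Stieler, and K.~Worthmann. An exponential turnpike
theorem for dissipative discrete time optimal control problems. \emph{SIAM J. Control
Optim.}, 52:1935--1957, 2014.
\bibitem{dB} C.~de Boor. Divided differences. \emph{Surv. Approx. Theory}, 1:46--69, 2005.
\bibitem{DL} D.~Dobkin and R.~J.~Lipton. Multidimensional searching problems. \emph{SIAM
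J. Comput.}, 5:181--186, 1976.
\bibitem{FS} J.~Ferlez and Y.~Shoukry. AReN: assured ReLU NN architecture for model
predictive control of LTI systems. arXiv:1911.01608, 2019.
\bibitem{Fuller} A.~T.~Fuller. Relay control systems optimized for various performance
criteria. In \emph{Proc. First IFAC Congress}, Moscow, 1960.
\bibitem{Gant} F.~R.~Gantmacher. \emph{The Theory of Matrices}, vol.~2. Chelsea, 1959.
\bibitem{GJM} B.~G\"artner, M.~Jaggi, and C.~Maria. An exponential lower bound on the
complexity of regularization paths. arXiv:0903.4817, 2009.
\bibitem{GBTM} P.~Grieder, F.~Borrelli, F.~Torrisi, and M.~Morari. Computation of the
constrained infinite time linear quadratic regulator. \emph{Automatica}, 40:701--708, 2004.
\bibitem{Mac} I.~G.~Macdonald. \emph{Symmetric Functions and Hall Polynomials}, 2nd ed.
Oxford University Press, 1995.
\bibitem{Mat} J.~Matou\v{s}ek. \emph{Lectures on Discrete Geometry}. Springer, 2002.
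\bibitem{MW} C.~Michini and Y.~Wang. Polyhedral structures for parametric linear programs.
arXiv:2612.23316, 2026.
\bibitem{Mon} M.~M\"onnigmann. On the structure of the set of active sets in constrained
linear quadratic regulation. arXiv:1808.03592, 2018.
\bibitem{Murty} K.~G.~Murty. Computational complexity of parametric linear programming.
\emph{Math. Programming}, 19:213--219, 1980.
\bibitem{Naz} F.~L.~Nazarov. Local estimates for exponential polynomials and their
applications to inequalities of the uncertainty principle type. \emph{St. Petersburg
Math. J.}, 5:663--717, 1994.
\bibitem{Sch} W.~M.~Schmidt. The zero multiplicity of linear recurrence sequences.
\emph{Acta Math.}, 182:243--282, 1999.
\bibitem{SDG} M.~M.~Seron, J.~A.~De Don\'a, and G.~C.~Goodwin. Global analytical model
predictive control with input constraints. In \emph{Proc. 39th IEEE Conference on
Decision and Control}, 2000.
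\bibitem{TZ} E.~Tr\'elat and E.~Zuazua. The turnpike property in finite-dimensional
nonlinear optimal control. \emph{J. Differential Equations}, 258:81--114, 2015.
\bibitem{Wal} M.~Waldschmidt. \emph{Diophantine Approximation on Linear Algebraic Groups}.
Springer, 2000.
\bibitem{ZB} M.~I.~Zelikin and V.~F.~Borisov. \emph{Theory of Chattering Control}.
Birkh\"auser, 1994.
\end{thebibliography}

\appendix
\section{Quoted results on recurrences and arrangements}

\subsection*{Linear recurrences}
\begin{thm}[Schmidt~\cite{Sch}]\label{thm:schmidt}
Let $f_k=\sum_\nu P_\nu(k)\nu^k$, $k\in\ZZ$, be a nonzero sequence. Here the $P_\nu$ are
complex polynomials, and the $\nu$ are finitely many nonzero complex numbers, no two of
which have a root of unity as their ratio. Then the number of zeros of $f$ is bounded by
a function of $\sum_\nu(\deg P_\nu+1)$ alone.
\end{thm}

\begin{fact}[{\cite[Ch.~I]{Mac}}]\label{fact:schur}
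Let $T=\{t_1<\dots<t_n\}\subseteq\{0,\dots,\ell\}$ with $\ell\ge1$. The Schur polynomial
\[
 s_T(\nu_1,\dots,\nu_n)=\det(\nu_j^{t_i})/\det(\nu_j^{i-1})
\]
has degree at most $n\ell$ and nonnegative integer coefficients. Their sum is
$\prod_{i<j}(t_j-t_i)/(j-i)$, which lies in $[1,\ell^{n^2}]$.
\end{fact}
The rows of the matrix $V_T$ in Proposition~\ref{prop:spectra} are the coefficient
vectors of $X^t$ modulo $\prod_j(X-\nu_j)$. Thus $(\nu_j^{t_i})=V_T\,(\nu_j^{i-1})$. This
gives $\det V_T=s_T$ for distinct $\nu_j$, and by continuity in general.

\subsection*{Lower bounds for polynomials and exponential sums}
\begin{fact}[{Liouville's inequality~\cite[Ch.~3]{Wal}}]\label{fact:liouville}
For algebraic numbers $\nu_1,\dots,\nu_n$ there is a constant $C$ with the following
property. If an integer polynomial has degree at most $t$ and the moduli of its
coefficients sum to at most $B\ge1$, then its value at $(\nu_1,\dots,\nu_n)$ is zero or
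has modulus at least $(2^tB)^{-C}$.
\end{fact}

\begin{thm}[Tur\'an--Nazarov inequality~\cite{Naz}]\label{thm:nazarov}
Let $P(h)=\sum_{j=1}^nc_je^{\tau_jh}$ with complex $c_j$ and $\tau_j$. Let $I$ be a real
interval and $I'\subseteq I$ a set of positive measure. Then, with an absolute constant
$C$,
\[
 \sup_I|P|\le e^{|I|\max_j|\operatorname{Re}\tau_j|}
 \Bigl(\frac{C|I|}{|I'|}\Bigr)^{n-1}\sup_{I'}|P| .
\]
\end{thm}

\subsection*{Arrangements}
\begin{fact}[{\cite[Ch.~6]{Mat}}]\label{fact:arr}
For fixed $k$, any $n\ge1$ affine functions on $\real^k$ realize $O(n^k)$ sign vectors in
$\{-,0,+\}^n$.
\end{fact}

\end{document}
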